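\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\tO}{\widetilde O}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Tracking Time-Varying Log-Concave Distributions\\ and Their Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an online algorithm that follows a sequence of log-concave distributions on $\R^d$ using only values of their potentials. Consecutive distributions need only have total variation distance bounded away from one. No barrier, smoothness or common support is assumed. In every round the algorithm returns a nearly independent sample and a factor-two spectral approximation of the current covariance, at an amortized cost of $\tO(d^{5/2})$ evaluations. The tracking theorem of Narayanan and Rakhlin prescribes order $d^3\nu^2$ steps or more for the sample alone, given a $\nu$-self-concordant barrier, and re-estimating the covariance from samples costs $\tO(d^3)$ per round. When the potentials move by at most $1/\tO(d^{5/2})$ per round, three evaluations per round suffice on average. Any exponent below $5/2$ would yield a subcubic algorithm for rounding a convex body.
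\end{abstract}

\section{Introduction}

Consider a fixed sequence of lower semicontinuous convex functions $s_0,\ldots,s_T:\R^d\to\R\cup\{+\infty\}$ with $0<\int e^{-s_t}<\infty$, and the probability measures
\begin{equation}
 d\mu_t(x)=p_t(x)\,dx,\qquad p_t\propto e^{-s_t}.
\end{equation}
The functions are revealed one at a time. In round $t$ we may evaluate $s_t$ at points of our choice, each evaluation being one \emph{query}, and we must produce a sample from $\mu_t$. The question is how much work can be saved when $\mu_t$ resembles $\mu_{t-1}$.

Narayanan and Rakhlin \cite{NR} answered this question for measures on a common convex body with a $\nu$-self-concordant barrier. Their Dikin walk contracts at the rate $\Delta_t=r_t^2/(Cd\nu^2)$, where the step size $r_t$ is at most $1/d$ and shrinks with the Lipschitz or smoothness constant of $s_t$. If the density ratios between consecutive rounds are bounded by $\beta_t$, their main theorem \cite[Theorem 6, Corollary 8]{NR} maintains accuracy $\epsilon$ with $O(\Delta_t^{-1}\log(\beta_t/\epsilon))$ steps per round. At constant drift this is at least of order $d^3\nu^2$. One step per round is enough when $\beta_t-1\le0.4\Delta_t^2=O(d^{-6}\nu^{-4})$, and the error bound is then of order $(\beta_t-1)/\Delta_t$.

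Later work has gone in two directions. The first exploits more structure. Lee, Mangoubi and Vishnoi \cite{LMV} treat sums of smooth functions under concentration assumptions, and weighted Dikin walks on explicit polytopes are now known to mix in about $d^2$ steps \cite{CK}. The second replaces the barrier by the covariance matrix of the target, as in the annealing method of Lov\'asz and Vempala \cite{LV06}. Once the covariance is known up to a constant factor, a sample costs $\tO(d^2)$ queries from a warm start \cite{KVZ,KV,Kl}. Finding the covariance, or \emph{rounding}, is then the expensive part. Static rounding was brought to $\tO(d^{7/2})$ queries in \cite{JLLV,KV}, and Liu, Peng, Stepin and Tang \cite{LPST} have recently given near-optimal oracle bounds for it. For keeping the covariance of a changing target up to date, the best bound we know of is $\tO(d^3)$ per round: one draws $\tO(d)$ new samples at $\tO(d^2)$ queries each (see \cite{KZ}).

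We show that the geometry can be maintained for less than this. Theorem~\ref{thm:main} produces both a sample and a factor-two approximation of the covariance in each of $T$ rounds, with $\tO(d^3+d^{5/2}T)$ expected queries in total. It needs no barrier and no regularity beyond convexity. The supports may move, and the bound on density ratios is replaced by a bound on total variation. For slowly changing potentials, Corollary~\ref{cor:slow} raises the drift that can be followed at constant cost per round to $1/\tO(d^{5/2})$, with polylogarithmic dependence on the accuracy. These bounds count queries, are amortized, and contain powers of $\log T$. The step counts of \cite{NR}, in contrast, hold in each round and do not depend on the horizon.

The exponent $5/2$ has two sources. A change of constant total variation moves the covariance by only $\tO(\sqrt d)$ in nuclear norm, so it is enough to repair $\tO(\sqrt d)$ directions per round on average. This is the accounting behind lazy updates in interior point methods \cite{CLS}. The harder fact is that a direction in need of repair can be \emph{found} with $\tO(d^2)$ queries, the price of a few samples. For this we multiply vectors by the covariance with very little noise, by differentiating a random convex program with respect to a tilt. The program comes from the dimensional reduction of Parisi and Sourlas \cite{PS}, made rigorous in \cite{KLP,ADG}, which expresses a Gibbs measure through a random elliptic equation in two extra variables. That principle is not ours; we prove the finite, quantitative form of it that we need.

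Section~\ref{sec:geom} introduces the convex program and the search for a bad direction. Section~\ref{sec:chain} describes the Markov chain that supplies samples. The tracking results are in Section~\ref{sec:track} and their applications in Section~\ref{sec:apps}. Deferred proofs occupy Sections~\ref{sec:proofs} and~\ref{sec:field}. The known results that we use are stated as (F1)--(F5) in Section~\ref{sec:facts}.

\section{Geometry Induced by the Covariance}\label{sec:geom}

As in \cite{KV}, we pass to the epigraph. Put $n=d+1$, and let $\pi_t$ be the law of $(X,s_t(X)+E)$, where $X\sim\mu_t$ and $E$ is an independent standard exponential variable. We call $\pi_t$ the \emph{lift} of $\mu_t$ and write $\Sigma_t$ for its covariance. In any linear coordinates, a lift has the form
\begin{equation}\label{eq:pi}
 d\pi(z)\propto e^{-\inner{a,z}}\mathbf 1_K(z)\,dz,
\end{equation}
where $a$ is known, $K\subset\R^n$ is closed and convex, and a membership test for $K$ costs one query. We say that $\pi$ is \emph{balanced} if its covariance satisfies $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$. The constant $\Lambda\ge2$ is fixed in Section~\ref{sec:track}.

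Throughout, $C$ and $c$ are positive constants that depend only on the overlap parameter $\omega$ of Section~\ref{sec:track}. Given an accuracy $\epsilon\le1/2$, let
\[
 L=\lceil C_0\log(nT/\epsilon)\rceil,
\]
where the large constant $C_0$ is chosen after all the others. The notation $\tO$ hides powers of $L$. A quantity is \emph{negligible} if it is at most $(nL)^Ce^{-cL}$, so that $T(nL)^C$ negligible terms add up to less than $\epsilon$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten norm. The letter $\zeta$ denotes a standard Gaussian vector.

Let $\ell=L^2$ and $\TT=(\R/\ell\mathbb Z)^2$. Let $\V$ be the space of trigonometric polynomials $\phi:\TT\to\R^n$ of the following form, with the indicated Euclidean norm:
\[
 \phi(y)=\sum_{k\in(2\pi/\ell)\mathbb Z^2,\ |k|^2\le L}\hat\phi_ke^{ik\cdot y},
 \qquad \|\phi\|_*^2=\sum_ke^{|k|^2}|\hat\phi_k|^2 .
\]
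There are at most $L^5$ frequencies. Hence $\dim\V\le nL^5$ and
\begin{equation}\label{eq:eval}
 |\phi(y)|\le L^3\|\phi\|_*,\qquad \|D\phi(y)\|\le L^3\|\phi\|_* .
\end{equation}
We identify $\R^n$ with the constant functions, and write $\bar\phi=\hat\phi_0$ for the average of $\phi$. Let $\xi$ be the centered Gaussian vector in $(\V,\|\cdot\|_*)$ with covariance $(4\pi/\ell^2)I$. Let $\Gamma\subset\TT$ be the square grid with $\lceil\sqrt n\rceil L^{10}$ points on a side. For a closed convex set $K$ and $w\in\R^n$, define
\begin{equation}\label{eq:psi}
 \Psi_\xi(w)=\bar\phi,\qquad\text{where $\phi$ minimizes $\|\phi-w-\xi\|_*$ subject to $\phi(\Gamma)\subset K$.}
\end{equation}
Projection onto a convex set is nonexpansive and is the gradient of a convex function. The map $\Psi_\xi$ inherits both properties. Its Jacobian therefore exists almost everywhere and is a symmetric matrix between $0$ and $I$.

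\begin{theorem}\label{thm:mean}
Let $m(w)$ be the mean of $N(w,I)$ conditioned on $K$. If $K$ contains a ball $B(z_*,1/L)$ and $|w-z_*|\le L\sqrt n$, then $|\E\Psi_\xi(w)-m(w)|\le L^{-2}$.
\end{theorem}

\begin{lemma}\label{lem:compute}
Suppose we know a point $z_0$ with $B(z_0,e^{-L})\subset K$ and $\|w+\xi-z_0\|_*\le e^L$. Then $\tO(n^2)$ membership tests determine $\Psi_\xi(w)$ to within $e^{-L^3}$, except with negligible probability.
\end{lemma}

The derivative of $m$ is a covariance matrix. Theorem~\ref{thm:mean} thus represents $\Sigma$ as the mean of a random matrix of norm at most $L$. By comparison, the outer product of a centered sample with itself has norm of order $n$.

\begin{proposition}\label{prop:jac}
Let $\pi$ in \eqref{eq:pi} be balanced, and define $\Psi_\xi$ using the set $K/\sqrt L$. For independent $Z\sim\pi$, $\zeta$ and $\xi$, put
\[
 W=Z/\sqrt L-\sqrt L\,a+\zeta,\qquad J=D\Psi_\xi(W).
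\]
Then $\|L\,\E J-\Sigma\|\le C(\log n)/L$.
\end{proposition}

A power iteration with these random matrices gives the main tool of the paper.

\begin{proposition}[Search]\label{prop:search}
Let $\pi$ be balanced, let $\Lambda^{-1}I\preceq M\preceq\Lambda I$ be given, and put $\Sigma_M=M^{-1/2}\Sigma M^{-1/2}$. There is a procedure that uses $\tO(1)$ independent samples from $\pi$ and $\tO(n^2)$ queries and, except with negligible probability, does one of the following:
\begin{enumerate}
\item[(i)] it correctly reports that $\frac12\Sigma\preceq M\preceq2\Sigma$;
\item[(ii)] it returns a unit vector $e$ and a number $\lambda\notin[\frac34,\frac54]$ with $|\inner{e,\Sigma_Me}-\lambda|\le\lambda/100$.
\end{enumerate}
\end{proposition}

\section{The Markov Chain}\label{sec:chain}

Samples come from the proximal sampler \cite{LST} in the form used in \cite{KVZ,KV}. With $r=1/(n\sqrt L)$, one step from $z$ is as follows.
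\begin{quote}\tt
Set $w:=z-r^2a+r\zeta$.\\
Draw points from $N(w,r^2I)$ until one lies in $K$, and move to it.
\end{quote}
If $z\sim\pi$, the conditional law of $z$ given $w$ is $N(w,r^2I)$ conditioned on $K$. Hence $\pi$ is stationary.

\subsection{Cost of a Step}

The following estimate is essentially that of \cite{KVZ,KV}.

\begin{lemma}\label{lem:step}
Let $\pi$ be balanced and let $1\le N\le e^L$ be an integer. The number $Q$ of draws in one step from $z\sim\pi$ satisfies $\E\min(Q,N)\le C$ and $\mathbb P(Q>N)\le C/N$.
\end{lemma}

\subsection{Independence from the Starting Point}

We will choose coordinates using earlier states of the chain, so the current state must still have law $\pi$ after conditioning on that choice. This calls for more than decay of correlations.

\begin{lemma}\label{lem:clone}
Let $\pi$ be balanced, let $Z_0\sim\pi$, and let $Z_\tau$ be the state after $\tau=n^2L^4$ steps. The law of $(Z_0,Z_\tau)$ is at negligible total variation distance from $\pi\otimes\pi$.
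\end{lemma}

Accordingly, the algorithm keeps one point, the \emph{seed}, which it uses for nothing else. To \emph{draw a sample}, it hands out the seed, runs $\tau$ steps from it, and keeps the endpoint as the new seed.

\section{Tracking the Distributions}\label{sec:track}

\subsection{Measuring the Change}

Fix a constant $\omega\in(0,1)$. Our only assumption on the sequence is
\begin{equation}\label{eq:overlap}
 d_{TV}(\mu_{t-1},\mu_t)\le1-\omega,\qquad\text{that is,}\qquad\int\min(p_{t-1},p_t)\ge\omega .
\end{equation}
This follows from a constant bound on either measure of change in \cite{NR}. A density ratio bounded by $\beta$ gives $\omega=1/\beta$. The bound $\|d\mu_{t-1}/d\mu_t\|_{L^2(\mu_t)}\le\alpha$ gives $\omega=1/(4\alpha^2)$, because $p_{t-1}\le2\alpha^2p_t$ with $\mu_{t-1}$-probability at least $1/2$. The change in the geometry is measured by
\[
 D_t=\Sigma_{t-1}^{-1/2}\Sigma_t\Sigma_{t-1}^{-1/2}-I .
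\]

\begin{lemma}\label{lem:drift}
Under \eqref{eq:overlap} there is $\Lambda_0=\Lambda_0(\omega)\ge1$ with $\Lambda_0^{-1}\Sigma_{t-1}\preceq\Sigma_t\preceq\Lambda_0\Sigma_{t-1}$. Moreover $\|D_t\|_2\le C\sqrt{\log n}$, and hence $\|D_t\|_1\le C\sqrt{n\log n}$.
\end{lemma}

We take $\Lambda=2\Lambda_0$. The next lemma provides a warm start even when the supports differ.

\begin{lemma}\label{lem:select}
Assume \eqref{eq:overlap}. Among $L$ independent samples from $\mu_{t-1}$, select one that maximizes $s_{t-1}-s_t$. Outside an event of negligible probability, its law is at most $(2L/\omega)\mu_t$.
\end{lemma}

\subsection{Main Results}

Between rounds, the algorithm stores a matrix $M_{t-1}$ and a \emph{pool} of $L$ samples from $\mu_{t-1}$, together with their values of $s_{t-1}$. It is given $M_0$ and one sample from $\mu_0$. It lifts that sample to a seed and draws the first pool in coordinates where $M_0=I$. Round $t$ is carried out in coordinates where $M_{t-1}=I$:
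\begin{enumerate}
\item Select a point of the pool as in Lemma~\ref{lem:select}, lift it using $s_t$, and run $\tau$ steps of the chain for $\pi_t$. The endpoint is the seed.
\item Start with $M=I$ and run the search of Proposition~\ref{prop:search}. Whenever it returns $(e,\lambda)$, replace $M$ by $M^{1/2}(I+(\lambda-1)ee^\top)M^{1/2}$, clip the eigenvalues of $M$ to $[\Lambda^{-1},\Lambda]$, and search again. When it reports (i), set $M_t=M$.
\item Draw $L+1$ samples and return to the original coordinates. The $x$-part of the first sample is the output $X_t$, and the others form the new pool. Output also the $d\times d$ block $\widehat\Sigma_t$ of $M_t$ that corresponds to $x$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:overlap} for $1\le t\le T$. Suppose we are given a sample from $\mu_0$ and a fixed matrix $M_0$ with $\frac12\Sigma_0\preceq M_0\preceq2\Sigma_0$. With the stopping rules specified in the proof, the algorithm has the following properties.
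\begin{enumerate}
\item[(a)] The law of $(X_1,\ldots,X_T)$ is within $\epsilon$ of $\mu_1\otimes\cdots\otimes\mu_T$ in total variation.
\item[(b)] With probability at least $1-\epsilon$, we have $\frac12\Cov(\mu_t)\preceq\widehat\Sigma_t\preceq2\Cov(\mu_t)$ for all $t\le T$.
\item[(c)] The expected total number of queries is
\[
 \tO\Big(d^2\Big(d+T+\sum_{t=1}^T\|D_t\|_1\Big)\Big)\le\tO\big(d^3+d^{5/2}T\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
First suppose that all samples are exact and independent and that every search is correct. By induction and Lemma~\ref{lem:drift}, $\pi_t$ is balanced in the coordinates of round $t$. Consider the coordinate-free potential
\[
 \Phi(\Sigma,M)=\tr(M^{-1}\Sigma)-\log\det(M^{-1}\Sigma)-n\ \ge0 .
\]
If a search returns $(e,\lambda)$, write $\inner{e,\Sigma_Me}=(1+\theta)\lambda$ with $|\theta|\le0.01$. The rank-one update changes $\Phi$ by
\[
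 (1+\theta)(1-\lambda)+\log\lambda\le-0.09|\lambda-1|\le-1/50,
\]
since $\lambda-1-\log\lambda\ge|\lambda-1|/10$ when $|\lambda-1|\ge1/4$. Clipping does not increase $\Phi$. Indeed, in an eigenbasis of $M$, the part of $\Phi$ that depends on the eigenvalues $m_i$ is $\sum_i(\Sigma_{ii}/m_i+\log m_i)$, and clipping moves each $m_i$ toward $\Sigma_{ii}\in[\Lambda^{-1},\Lambda]$.

Between rounds, $\Sigma_{t-1}\preceq2M_{t-1}$ and $I+D_t\succeq\Lambda^{-1}I$ give
\[
 \Phi(\Sigma_t,M_{t-1})-\Phi(\Sigma_{t-1},M_{t-1})
 =\tr\big(M_{t-1}^{-1}(\Sigma_t-\Sigma_{t-1})\big)-\log\det(I+D_t)\le(2+\Lambda)\|D_t\|_1 .
\]
Initially, and at the start of every round, $\Phi\le Cn$. So each round has at most $Cn$ searches, and their total number is at most $T+Cn+C\sum_t\|D_t\|_1$. Each round ends with $\frac12\Sigma_t\preceq M_t\preceq2\Sigma_t$. This continues the induction and gives the inequality in (b).

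We now compare the actual run with this ideal one. Suppose that, conditionally on the samples already handed out and the computations based on them, the seed has law $\pi_t$. By Lemma~\ref{lem:clone}, the next sample and the new seed can be altered on an event of negligible probability so that their conditional law is exactly $\pi_t\otimes\pi_t$. The pool is drawn after $M_t$ is fixed, so it then consists of independent samples that are also independent of $M_t$ and of the outputs. In Step 1, the starting law is at most $(2L/\omega)\pi_t$ outside a negligible event. Lemma~\ref{lem:clone} says that the $\pi_t$-average over $z$ of the distance between $\pi_t$ and the law after $\tau$ steps from $z$ is negligible. Hence the first seed of the round can also be made exact by an alteration of negligible probability.

Call any such alteration, any exceptional event in Lemma~\ref{lem:select}, and any incorrect search a \emph{failure}. The probability of some failure is at most $T(nL)^Ce^{-c_1L}$ for a constant $c_1\in(0,1)$.

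Let $N=\lceil e^{c_1L/2}\rceil$. We stop the algorithm, with arbitrary remaining outputs, if a step needs more than $N$ draws, if a round exceeds the bound $Cn$ on searches, or if the selected point has $s_t=\infty$. By Lemma~\ref{lem:step}, it stops before the first failure with probability at most $T(nL)^C/N$. This proves (a) and (b).

Before the first failure, Lemma~\ref{lem:step} bounds the conditional expected cost of each sample, and of each execution of Step 1, by $\tO(n^2)$. Thus each search costs $\tO(n^2)$ in expectation. After a failure at most $NT(nL)^C$ queries are made, which adds $O(1)$ to the expectation. Together with the count of searches and Lemma~\ref{lem:drift}, this proves (c).
\end{proof}

When the change is small, most rounds need no chain steps at all. In the next statement, $s_{t-1}$ may also be evaluated in round $t$, and $\tO$ also hides powers of $\log(2+D)$.

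\begin{corollary}\label{cor:slow}
Suppose that the $s_t$ are finite on a common convex set $\K$ and infinite elsewhere. Suppose also that we know bounds $\sup_{\K}|s_t-s_{t-1}|\le\delta_t$ and $\sum_t\delta_t\le D$. With the initial data of Theorem~\ref{thm:main}, one can output points $X_t$ whose laws are each within $\epsilon$ of $\mu_t$ in total variation, using an expected total of at most
\[
 2T+\tO\big(d^3+d^{5/2}D\big)
\]
queries. In particular, if $\delta_t\le d^{-5/2}L^{-C}$ for all $t$, the total is at most $3T+\tO(d^3)$.
\end{corollary}

\begin{proof}
Join $s_{t-1}$ to $s_t$ by a line segment and assign it length $\delta_t$. Place checkpoints at spacing $1/3$ along the resulting path, starting from $s_0$. They are convex functions, each evaluated with two queries, and they satisfy \eqref{eq:overlap} with $\omega=e^{-2/3}$. Run the algorithm on the at most $3D$ later checkpoints as they are passed.

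In round $t$, let $s$ be the latest checkpoint. Go through its pool in order, accept $x$ with probability $\exp(s(x)-s_t(x)-1/3)\in[e^{-2/3},1]$, and output the first accepted point. This takes at most $e^{2/3}<2$ queries in expectation. For an exact pool the accepted point has law $\mu_t$, and the probability that none is accepted is at most $2^{-L}$. The proof of Theorem~\ref{thm:main} couples the pools with exact ones.
\end{proof}

Outputs that share a checkpoint are dependent, as are the outputs of the one-step walk in \cite{NR}.

\section{Applications}\label{sec:apps}

\subsection{Posteriors in Exponential Families}

Let the natural parameter $x$ of an exponential family range over a convex body $\K$, with a log-concave prior. An observation with sufficient statistic $y_t$ adds $A(x)-\inner{x,y_t}$ to the potential, where $A$ is the log-partition function. A query then costs one evaluation of $A$ and one of the prior. If the increments are bounded by $b$ on $\K$, Corollary~\ref{cor:slow} gives an amortized cost of $2+\tO(bd^{5/2})$ per observation. The corresponding bounds in \cite[Section 5.1]{NR} grow like $t^2$, or like $t$ for smooth $A$.

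\subsection{Moving Truncations}

Let $\mu_t$ be a fixed log-concave measure $\mu$ conditioned on a closed convex set $\K_t$. Condition \eqref{eq:overlap} reads $\mu(\K_{t-1}\cap\K_t)\ge\omega\max\{\mu(\K_{t-1}),\mu(\K_t)\}$. Constraints may therefore be added, removed or moved in every round, although the two-sided density ratio is then infinite.

\subsection{Annealing and the Exponent $5/2$}

For any convex $s$, the measures with potentials $s$ and $(1-\frac1{3\sqrt d})s$ satisfy the $L^2$ bound of Section~\ref{sec:track} with $\alpha\le2$, in one of the two orders \cite[Lemma 5]{NR}. Since \eqref{eq:overlap} is symmetric, heating and cooling both cost $\tO(d^{5/2})$ per temperature, regardless of Lipschitz constants.

In particular, let $B(0,1)\subset\K\subset B(0,R)$. Start from the potential $d|x|^2$ on $\R^d$, whose lift has an explicit covariance. Restrict it to $\K$, which keeps at least half of the mass. Lower the coefficient of $|x|^2$ by the above factor until it is below $R^{-2}$, and then set it to zero. This reaches the uniform measure on $\K$ in $O(\sqrt d\log(2dR))$ rounds, so Theorem~\ref{thm:main} rounds $\K$ with $\tO(d^3\log(2R))$ membership queries. We do not claim this static bound as new; see \cite{LPST}.

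The same reduction applies to any algorithm with guarantee (b). A cost of $\tO(d^{\gamma+1/2}+d^\gamma T)$ would give static rounding with exponent $\gamma+1/2$. A nearly cubic lower bound for rounding therefore forces $\gamma\ge5/2$. We make no such claim for guarantee (a) alone.

\section{Proofs}\label{sec:proofs}

We first record three facts about a balanced $\pi$, translated to have mean zero. Write its density as $q\mathbf 1_K$, where $q(z)\propto e^{-\inner{a,z}}$ on all of $\R^n$. By (F1) and (F2),
\begin{equation}\label{eq:basic}
 B(0,c)\subset K,\qquad |a|\le C\sqrt n,\qquad \inner{a,z}\ge-n\ \text{ on }K .
\end{equation}
Since $\int_{(1+t)K}q=(1+t)^n\,\E e^{-t\inner{a,Z}}$, the last bound and Jensen's inequality give
\begin{equation}\label{eq:dilate}
 \int_{(1+t)K}q\le e^{2nt}\quad(t\ge0),\qquad \pi((1-t)K)\ge(1-t)^n\quad(0\le t<1).
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:compute}}]
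Let $\mathcal C$ be the feasible set in \eqref{eq:psi}, intersected with the ball of radius $2e^L$ about $z_0$ in $\V$. This does not change the minimizer. By \eqref{eq:eval}, $\mathcal C$ contains a ball of radius $e^{-L}/L^3$ about $z_0$, and we may replace $K$ by $K\cap B(z_0,e^{3L})$.

We construct a separation oracle for $\mathcal C$ with a parameter $\delta=e^{-CL^3}$. The ball constraint is explicit. Given $\phi$ in the ball, test whether each $\phi(y)$, $y\in\Gamma$, lies in $z_0+(1+\delta)(K-z_0)$. This takes $|\Gamma|=\tO(n)$ queries. If all do, then $\phi$ is within $2\delta e^L$ of $\mathcal C$. Otherwise some $\phi(y)$ is at distance at least $\delta e^{-L}$ from $K$. One call to the separation oracle of (F5) for $K$, with accuracy $\delta e^{-2L}$, then returns a hyperplane at a cost of $\tO(n)$ queries. Composing it with evaluation at $y$ gives an approximately separating functional on $\V$ of norm at least one.

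The cutting-plane method of (F5) makes $\tO(\dim\V)=\tO(n)$ calls to this oracle.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:jac}}]
Let $Z'=Z/\sqrt L$. Given $W=w$, the law of $Z'$ is $N(w,I)$ conditioned on $K/\sqrt L$. Its mean is $m(w)$ and its covariance is $Dm(w)\preceq I$. Thus
\[
 \Sigma/L=\E\,Dm(W)+\Cov(m(W)).
\]
For a unit vector $v$, let $g=\inner{v,m(W)-\E Z'}$ and $\tilde g(z)=\E[g\mid Z'=z]$. Gaussian integration by parts gives $|\nabla\tilde g(z)|^2\le\E[g^2\mid Z'=z]$. So $\Var\tilde g(Z')\le C(\log n)L^{-1}\E g^2$ by (F3). Since $\E g^2=\Cov(\inner{v,Z'},\tilde g(Z'))$, the Cauchy--Schwarz inequality gives $\E g^2\le C(\log n)/L^2$. This bounds $\|\Cov(m(W))\|$.

Next let $h(w)=\E\Psi_\xi(w)-m(w)$ and $z_*=\E Z'$. Integrating by parts in $\zeta$,
\[
 \|\E J-\E\,Dm(W)\|=\|\E\,h(W)\zeta^\top\|\le(\E|h(W)|^2)^{1/2}.
\]
By \eqref{eq:basic}, $K/\sqrt L$ contains $B(z_*,1/L)$. By \eqref{eq:basic} and (F1), $|W-z_*|\le L\sqrt n$ except with negligible probability, and in that case Theorem~\ref{thm:mean} gives $|h(W)|\le L^{-2}$. As $h$ is $2$-Lipschitz, the exceptional event contributes a negligible amount. The last display is therefore at most $2L^{-2}$.
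\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:search}}]
\emph{An unbiased product.} Let $\rho$ be the length of a standard Gaussian vector in $\R^3$. A uniform point of $[-\rho,\rho]$ is then standard normal. For $v\ne0$ and $e=v/|v|$, draw fresh $Z,\zeta,\xi,\rho$ and put
\[
 W_\perp=Z/\sqrt L-\sqrt L\,a+(I-ee^\top)\zeta,\qquad
 \widehat J(v)=|v|\,\frac{\Psi_\xi(W_\perp+\rho e)-\Psi_\xi(W_\perp-\rho e)}{2\rho},
\]
with $\widehat J(0)=0$. This is the average of $D\Psi_\xi(\cdot)v$ over a segment, and a uniform point of that segment has the law of $W$. Hence, by Jensen's inequality,
\begin{equation}\label{eq:prod}
 \E\widehat J(v)=(\E J)v,\qquad \E\,\widehat J(v)\widehat J(v)^\top\preceq\E\,Jvv^\top J,
\end{equation}
where the law of $J$ does not depend on $v$. For now, suppose that $\Psi_\xi$ is computed exactly.

\emph{The iteration.} Let $B=LM^{-1/2}(\E J)M^{-1/2}-I$. For large $C_0$, Proposition~\ref{prop:jac} gives $\|B-(\Sigma_M-I)\|\le0.01$. For either sign, $S=I\pm B/(2\Lambda^2)$ is positive definite. Start from $v_0\sim N(0,I)$. Obtain $v_{j+1}$ from the formula for $Sv_j$ by replacing $(\E J)M^{-1/2}v_j$ with the mean of $L^4$ independent copies of $\widehat J(M^{-1/2}v_j)$. Then $\E[v_L\mid v_0]=S^Lv_0$.

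We control the noise through second moments, as in the analysis of streaming principal components \cite{JJKNS}. By \eqref{eq:prod}, the matrices $P_j=\E v_jv_j^\top$ satisfy
\[
 P_{j+1}\preceq SP_jS+L^{-4}\,\E\,\widetilde JP_j\widetilde J,\qquad
 \widetilde J=\frac{L}{2\Lambda^2}M^{-1/2}JM^{-1/2},\qquad\|\widetilde J\|\le L .
\]
H\"older's inequality for Schatten norms gives, for $0\le j<L$,
\[
 \|P_{j+1}\|_{L/(j+1)}\le\big(\|S\|_{2L}^2+n^{1/L}L^{-2}\big)\|P_j\|_{L/j}.
\]
Suppose that $\|\Sigma_M-I\|>1/2$, and take the sign for which $\pm B$ has an eigenvalue of at least $0.49$. Then $\|S\|_{2L}\ge1$. As $\|P_0\|_\infty=1$ and $n^{1/L}\le2$, we get $\tr P_L\le(1+2L^{-2})^L\tr S^{2L}$. Therefore
\[
 \E|v_L-S^Lv_0|^2=\tr P_L-\tr S^{2L}\le(3/L)\tr S^{2L}.
\]
Let $E$ be the span of the eigenvectors of $\pm B$ with eigenvalue at least $0.4$. The component of $S^Lv_0$ orthogonal to $E$ has mean square at most $ne^{-cL}\tr S^{2L}$. By the Paley--Zygmund inequality, $|S^Lv_0|^2\ge\frac12\tr S^{2L}$ with probability at least $1/12$. Markov's inequality now shows that, with probability at least $1/20$, we have $|v_L|\ge1/2$ and $e=v_L/|v_L|$ lies within $C/\sqrt L$ of $E$. On this event $|\inner{e,\Sigma_Me}-1|\ge0.35$.

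\emph{The test.} Run the iteration $L$ times for each sign. For each resulting $e$, estimate the variance $\inner{e,\Sigma_Me}$ of $\inner{e,M^{-1/2}Z}$ by a median of means from $CL$ fresh pairs of samples. By the fourth moment bound in (F1), all estimates $\lambda$ have the accuracy stated in (ii), except with negligible probability. Return a pair with $\lambda\notin[\frac34,\frac54]$ if there is one, and report (i) otherwise. If $\|\Sigma_M-I\|>1/2$, the probability of reporting (i) is negligible. If $\|\Sigma_M-I\|\le1/2$, then (i) is true.

\emph{Precision.} We compute $\Psi_\xi$ by Lemma~\ref{lem:compute} with $z_0=Z/\sqrt L$. Its hypotheses hold except with negligible probability, by \eqref{eq:basic} and by \eqref{eq:dilate} with $t=e^{-L/2}$. With the random variables fixed, $v\mapsto\widehat J(v)$ is Lipschitz with constant $C(1+|\zeta|/\rho)$. Outside a negligible event, this constant, $1/\rho$ and $|v_0|$ are all at most $e^L$. Errors of size $e^{-L^3}$ in $\Psi_\xi$ then change $v_L$ by at most $e^{CL^2-L^3}$, which does not affect the argument.
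\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
Let $\kappa(w)=\mathbb P(w+r\zeta\in K)$. Completing the square shows that $w$ has density $e^{-r^2|a|^2/2}q\kappa\le q\kappa$. Both $\E\min(Q,N)$ and $N\,\mathbb P(Q>N)$ are therefore at most $\int q\min(1,N\kappa)$. A separating halfspace gives $\kappa(w)\le\exp(-\dist(w,K)^2/2r^2)$. By \eqref{eq:basic} and \eqref{eq:dilate}, the integral of $q$ over the points within distance $(j+1)/n$ of $K$ is at most $e^{C(j+1)}$. Hence
\[
 \int q\min(1,N\kappa)\le\sum_{j\ge0}e^{C(j+1)}\min\big(1,e^{L-j^2L/2}\big)\le C.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:clone}}]
We combine conservation of entropy along stochastic localization \cite{CE} with a stopped martingale in the spirit of \cite{EL}. Let $Z$ be isotropic and log-concave, and let $U$ be any random element with finite mutual information $I(U;Z)$. Use the notation of (F4), with the Brownian motion independent of $(U,Z)$. Put $j(t)=I(U;Z\mid\F_t)=I(U;Z)-I(U;\F_t)$. Duncan's formula, applied with and without conditioning on $U$, gives for almost every $t$
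\[
 -j'(t)=\tfrac12\,\E\big|\E[Z\mid U,\F_t]-\E[Z\mid\F_t]\big|^2 .
\]
Given $\F_t$, the law of $Z$ is $t$-strongly log-concave. So \eqref{eq:shift} gives $-j'(t)\le j(t)/t$.

For small $t$ we need a better bound. Let $t_0=L^{-2}$. Let $\sigma$ be the first time $t\le t_0$ at which $\|A_t\|\ge2$, with $\sigma=\infty$ if there is none. Put $Z'=m_\sigma$, where $m_\infty=Z$. By (F4), (F1) and the Cauchy--Schwarz inequality, $\eta=\E|Z-Z'|^2$ is negligible. In every unit direction, the stopped martingale has quadratic variation at most $4t_0+\int_{t_0}^\infty t^{-2}dt\le2/t_0$. So $Z'$ is subgaussian with variance proxy $2/t_0$, conditionally on any $\F_t$. Given $(Z,\F_t)$, it is independent of $U$, and hence $I(U;Z'\mid\F_t)\le j(t)$. Now \eqref{eq:shift} gives $-j'(t)\le4j(t)/t_0+\eta$.

Integrate this bound up to $t_0$, and the first bound from $t_0$ to $1/h$, where $h\le1$. The result is $j(1/h)\ge t_0h(e^{-4}j(0)-\eta t_0)$. Therefore
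\begin{equation}\label{eq:sdpi}
 I(U;Z+\sqrt h\,\zeta)\le(1-e^{-4}t_0h)\,I(U;Z)+\eta t_0^2h .
\end{equation}
For a balanced $\pi$, take $h=r^2/\Lambda$. The Gaussian noise in a step has covariance $r^2I\succeq h\Sigma$. By data processing, $I(Z_0;Z_{k+1})$ is thus at most the right side of \eqref{eq:sdpi} with $I(Z_0;Z_k)$ in place of $I(U;Z)$. Also $I(Z_0;Z_1)\le\tr\Sigma/2r^2$. Since $\tau t_0h=L/\Lambda$, it follows that $I(Z_0;Z_\tau)$ is negligible. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:drift}}]
After a translation in the last coordinate, $\pi_t$ has density $e^{-u}\mathbf 1\{u\ge-\log p_t(x)\}$. So suitable translates $\pi,\pi'$ of $\pi_{t-1},\pi_t$ have a common part $\pi\wedge\pi'$ of mass at least $\omega$. Choose coordinates in which $\pi$ is isotropic.

For a unit vector $v$, the slab $|\inner{v,z}|\le\sqrt{2/\omega}$ has $\pi$-mass at least $1-\omega/2$, and so has $\pi'$-mass at least $\omega/2$. The density bound in (F1) gives $\Var_{\pi'}\inner{v,z}\le32/\omega^3$. The first claim follows by symmetry.

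For any $f$, the triangle inequality in $L^2(\pi\wedge\pi')$ gives
\[
 \sqrt\omega\,|\E_\pi f-\E_{\pi'}f|\le(\Var_\pi f)^{1/2}+(\Var_{\pi'}f)^{1/2}.
\]
Linear functions show that the mean $m'$ of $\pi'$ has norm at most $C$. For $f(z)=\inner{z,D_tz}$, the difference of the means is $\|D_t\|_2^2+\inner{m',D_tm'}$. By (F3), both variances are at most $C\log n\,\|D_t\|_2^2$. Hence $\|D_t\|_2\le C\sqrt{\log n}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:select}}]
Let $\mathcal A=\{p_t\ge\omega p_{t-1}/2\}$. Then $\omega\le\mu_{t-1}(\mathcal A)+\omega/2$. The selected point lies in $\mathcal A$ whenever one of the samples does, and this fails with probability at most $(1-\omega/2)^L$. The law of the selected point is at most $L\mu_{t-1}$, which on $\mathcal A$ is at most $(2L/\omega)\mu_t$.
\end{proof}

\section{The Mean of the Projected Field}\label{sec:field}

It remains to prove Theorem~\ref{thm:mean}. Translate so that $w=0$. Let $\beta=e^{c_2L}$, where the constant $c_2\le1/2$ is chosen below, and define
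\[
 U_0(z)=\tfrac\beta2\dist(z,K)^2,\qquad U(z)=\E\,U_0(z+\zeta/\beta).
\]
Then $U$ is smooth, $0\le U-U_0\le n/\beta$, $0\preceq D^2U\preceq\beta I$ and $\|D^3U\|\le\beta^2$. Let $m_U$ be the mean of the probability measure $\nu_U\propto e^{-|z|^2/2-U(z)}dz$.

Put $\mathcal E(\phi)=\frac12\|\phi-\xi\|_*^2$. We compare three elements of $\V$. The first, $\phi^\Gamma$, minimizes $\mathcal E$ subject to $\phi(\Gamma)\subset K$. The second, $\phi^K$, minimizes $\mathcal E$ subject to $\phi(\TT)\subset K$. The third, $\phi^U$, minimizes $\mathcal E(\phi)+\ell^{-2}\int_\TT U(\phi)$.

\begin{lemma}\label{lem:compare}
We have $\E\|\phi^\Gamma-\phi^K\|_*\le L^{-3}$. Both $\E\|\phi^U-\phi^K\|_*$ and $|m_U-m(0)|$ are negligible.
\end{lemma}

\begin{lemma}\label{lem:ward}
We have $|\E\bar\phi^U-m_U|\le(nL\beta)^Ce^{-L}$, where $C$ does not depend on $c_2$.
\end{lemma}

For small enough $c_2$ the bound in Lemma~\ref{lem:ward} is negligible. Since $\Psi_\xi(0)=\bar\phi^\Gamma$, the two lemmas imply Theorem~\ref{thm:mean}.

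\begin{proof}[\textbf{Proof of Lemma~\ref{lem:compare}}]
Let $\varrho=\|\xi\|_*+L\sqrt n$, so that $\E\varrho^2\le CL^2n$. Comparison with the constant $z_*$ shows that all three minimizers have norm at most $C\varrho$. Let $\psi$ be one of them. Suppose that $\mathcal E(\psi)\le\mathcal E(\phi^K)+\eta$, and that some $\psi'$ with $\psi'(\TT)\subset K$ satisfies $\|\psi'-\psi\|_*\le Ct\varrho$, where $t\le1$. Strong convexity gives $\frac12\|\psi'-\phi^K\|_*^2\le\mathcal E(\psi')-\mathcal E(\phi^K)$, and hence
\begin{equation}\label{eq:stab}
 \|\psi-\phi^K\|_*^2\le C(\eta+t\varrho^2).
\end{equation}

\emph{The grid.} Compose $\phi^\Gamma$ with an affine function that is nonnegative on $K$. The result is a trigonometric polynomial $f$ that is nonnegative on $\Gamma$. Its Fourier coefficients are given exactly by averages over $\Gamma$, so each has modulus at most $\bar f$. Its second derivatives are therefore at most $L^6\bar f$. The grid spacing is at most $L^{-8}/\sqrt n$, so linear interpolation gives $f\ge-t\bar f$ on $\TT$ with $t=CL^{-10}/n$. Thus $(1-t)\phi^\Gamma+t\bar\phi^\Gamma$ takes all its values in $K$. Now \eqref{eq:stab} with $\eta=0$ gives $\E\|\phi^\Gamma-\phi^K\|_*^2\le CL^{-8}$.

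\emph{The penalty.} Comparison with $\phi^K$ gives $\mathcal E(\phi^U)+\ell^{-2}\int U_0(\phi^U)\le\mathcal E(\phi^K)+n/\beta$. The function $y\mapsto\dist(\phi^U(y),K)$ thus has squared integral at most $C\ell^2\varrho^2/\beta$. By \eqref{eq:eval}, its values and its Lipschitz constant are at most $CL^3\varrho$. Integrating over a disc about a point where it is largest shows that its maximum is at most $L^C\varrho\beta^{-1/4}$. Since $B(z_*,1/L)\subset K$, the function $(1-t)\phi^U+tz_*$ takes its values in $K$ for $t=\min(1,L^C\varrho\beta^{-1/4})$. Apply \eqref{eq:stab} with $\eta=n/\beta$.

\emph{The means.} Let $\gamma$ be the standard Gaussian measure, and let $K_t=z_*+(1+t)(K-z_*)$. By Pr\'ekopa's theorem, $\log\gamma(K_t)$ is concave in $t>-1$. As $K_{-1/2}$ contains $B(z_*,1/2L)$, we have $\log\gamma(K_{-1/2})\ge-(nL)^C$. Hence $\gamma(K+B(0,t))\le\gamma(K_{Lt})\le\gamma(K)e^{(nL)^Ct}$ for $t\ge0$, and
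\[
 \int e^{-U}d\gamma\le\int_0^\infty\beta te^{-\beta t^2/2}\,\gamma(K+B(0,t))\,dt\le\gamma(K)\big(1+(nL)^C\beta^{-1/2}\big).
\]
Since $U\le n/\beta$ on $K$, the relative entropy of $\gamma(\cdot\mid K)$ with respect to $\nu_U$ is negligible. As $\nu_U$ is $1$-strongly log-concave, \eqref{eq:shift} finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ward}}]
We write $\approx$ for equality up to $(nL\beta)^Ce^{-L}$.

\emph{A test field.} Fix a unit vector $v$. Let $dZ_t=-(Z_t+\nabla U(Z_t))\,dt+\sqrt2\,dB_t$ with $Z_0=z$. The first and second derivatives of $Z_t$ in $z$ have norms at most $e^{-t}$ and $\beta^2e^{-t}$. Hence $F(z)=\nabla\int_0^\infty\E\inner{v,Z_t-m_U}\,dt$ satisfies $|F|\le1$, and $DF$ is symmetric with $\|DF\|\le\beta^2$. The Poisson equation of the diffusion reads
\[
 \inner{z+\nabla U(z),F(z)}-\dv F(z)=\inner{v,z-m_U}.
\]
Write $\phi=\phi^U$, $g=\nabla U(\phi)$ and $f=F(\phi)$. We work in $L^2(\TT;\R^n)$ with Lebesgue measure, complexified where needed. Let $H$ and $A$ be the operators of multiplication by $D^2U(\phi)$ and $DF(\phi)$. Let $G$ be the Fourier multiplier with symbol $e^{-|k|^2}\mathbf 1\{|k|^2\le L\}$. In this space, $\xi$ has covariance operator $4\pi G$, and the optimality condition is $\phi=\xi-Gg$. Consequently
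\begin{equation}\label{eq:three}
 \ell^2\inner{v,\bar\phi-m_U}=\inner{\xi,f}+\inner{(I-G)g,f}-\int_\TT(\dv F)(\phi).
\end{equation}
By the implicit function theorem, $\phi$ is a smooth function of $\xi$ with derivative $N=(I+GH)^{-1}$. Differentiating the optimality condition in $y_j$ gives $\partial_j\phi=N\partial_j\xi$.

\emph{Shifted symbols.} For $j=1,2$, define entire functions on $\mathbb C^2$ by
\[
 b_j(k)=k_j\,\frac{1-e^{-k\cdot k}}{k\cdot k}.\qquad\text{They satisfy}\qquad
 \sum_jk_jb_j=1-e^{-k\cdot k},\qquad\sum_j\frac{\partial b_j}{\partial k_j}=2e^{-k\cdot k}.
\]
The second identity is where we use that $\TT$ is two-dimensional. Let $p$ range over the strip $|\operatorname{Im}p_j|\le1/(2\sqrt L)$, $j=1,2$. Let $G_p$ and $b_{j,p}$ be the multipliers with symbols $e^{-(k+p)\cdot(k+p)}$ and $b_j(k+p)$, with no frequency cutoff. Their operator norms are at most $C$, and $\|G_p\|_1\le Cn\ell^2$.

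The real part of the symbol of $G_p$ can be negative only when $|k+\operatorname{Re}p|>\sqrt L$, so it is always at least $-2e^{-L}$. Thus $I+H^{1/2}G_pH^{1/2}$ has real part at least $1/2$, and
\[
 (I+G_pH)^{-1}=I-G_pH^{1/2}(I+H^{1/2}G_pH^{1/2})^{-1}H^{1/2}
\]
has norm at most $C\beta$. The same bound holds for $N$. Put
\[
 R_p=(I+G_pH)^{-1}G_p,\qquad\Theta_j(p)=\tr(b_{j,p}HR_pA).
\]
The functions $\Theta_j$ are holomorphic in the strip and bounded there by $(nL\beta)^C$. They are also periodic under $(2\pi/\ell)\mathbb Z^2$. Indeed, adding a lattice vector $k_0$ to $p$ conjugates each multiplier by $e^{ik_0\cdot y}$, which commutes with $H$ and $A$. By shifting contours, the Fourier coefficient of $\Theta_j$ with index $m\in\mathbb Z^2$ is at most $(nL\beta)^C\exp(-\ell|m|_1/(2\sqrt L))$. Since $\ell=L^2$, we get $\nabla\Theta_j(0)\approx0$. Writing $R^{(j)}=\partial R_p/\partial p_j$ at $p=0$, and expanding $\sum_j\partial\Theta_j/\partial p_j$, we obtain
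\begin{equation}\label{eq:periodic}
 \sum_j\tr(b_{j,0}HR^{(j)}A)\approx-2\tr(G_0HR_0A).
\end{equation}
Direct differentiation gives $R^{(j)}=2i\,(I+G_0H)^{-1}\,\partial_jG_0\,(I+HG_0)^{-1}$, where $\partial_jG_0$ has symbol $ik_je^{-|k|^2}$. Both $G_0-G$ and $\partial_j(G_0-G)$ have trace norm at most $(nL)^Ce^{-L}$. So, in trace norm,
\begin{equation}\label{eq:cutoff}
 R_0\approx NG,\qquad R^{(j)}\approx2i\,N\,\partial_jG\,N^* .
\end{equation}

\emph{Integration by parts.} Gaussian integration by parts in $\V$ gives
\begin{equation}\label{eq:first}
 \E\inner{\xi,f}=4\pi\,\E\tr(ANG)\approx4\pi\,\E\tr(R_0A).
\end{equation}
Next, $I-G_0=\sum_jB_j\partial_j$ with the real operators $B_j=-ib_{j,0}$. Also $\partial_jg=HN\partial_j\xi$, which is the derivative of $\xi\mapsto g$ in the direction $\partial_j\xi$. Integrate by parts with respect to this explicit factor $\xi$. The term in which $g$ is differentiated twice vanishes, because it contracts a symmetric second derivative with the skew-symmetric operator $\partial_jG$. The remaining term is
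\[
 \E\inner{B_j\partial_jg,f}=4\pi\,\E\tr(B_jHN\,\partial_jG\,N^*A).
\]
All these integrands grow at most polynomially in $\xi$, and $\E\|g\|\le(nL\beta)^C$. Summing over $j$ and using \eqref{eq:cutoff} and \eqref{eq:periodic},
\begin{equation}\label{eq:second}
 \E\inner{(I-G)g,f}\approx-2\pi\sum_j\E\tr(b_{j,0}HR^{(j)}A)\approx4\pi\,\E\tr(G_0HR_0A).
\end{equation}
Since $R_0+G_0HR_0=G_0$, the right sides of \eqref{eq:first} and \eqref{eq:second} add up to
\[
 4\pi\,\E\tr(G_0A)=\Big(\frac{4\pi}{\ell^2}\sum_ke^{-|k|^2}\Big)\,\E\int_\TT(\dv F)(\phi).
\]
By Poisson summation, the factor in parentheses is $\sum_{m\in\mathbb Z^2}e^{-\ell^2|m|^2/4}\approx1$. So the expectation of \eqref{eq:three} is $\approx0$, as required.
\end{proof}

\section{Results Used in the Proofs}\label{sec:facts}

\paragraph{(F1) Elementary bounds \cite{LV07,BGVV}.}
A real log-concave variable with mean zero and variance one has density at most $1$, and is nonnegative with probability at least $1/e$. A log-concave vector with covariance $\Sigma$ satisfies $\mathbb P(|Z-\E Z|>t\sqrt{\tr\Sigma})\le Ce^{-ct}$, and hence $\E|Z-\E Z|^4\le C(\tr\Sigma)^2$.

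A law $\nu$ with mean $m$ is subgaussian with variance proxy $b$ if $\int e^{\inner{v,z-m}}d\nu\le e^{b|v|^2/2}$ for all $v$. By the variational formula for entropy, any law $\nu'$ with mean $m'$ then satisfies
\begin{equation}\label{eq:shift}
 |m'-m|^2\le2b\,\mathrm{KL}(\nu'\|\nu).
\end{equation}
A $t$-strongly log-concave law has variance proxy $1/t$ and covariance at most $I/t$.

\paragraph{(F2) The log-density \cite{Fr,FMW}.}
If $Z$ has a log-concave density $p$ on $\R^n$, then $\sup p\le e^np(\E Z)$ and $\Var\log p(Z)\le n$.

\paragraph{(F3) Poincar\'e inequality \cite{Kl}.}
A log-concave measure on $\R^n$, $n\ge2$, with covariance $\Sigma$ satisfies $\Var f\le C\log n\,\|\Sigma\|\,\E|\nabla f|^2$ for all locally Lipschitz $f$.

\paragraph{(F4) Stochastic localization \cite{El,KL}.}
Let $Z$ be isotropic and log-concave in $\R^n$. Let $\F_t$ be generated by $(sZ+B_s)_{s\le t}$, where $B$ is an independent Brownian motion. The conditional law of $Z$ given $\F_t$ depends only on $tZ+B_t$ and is $t$-strongly log-concave. Its mean $m_t$ and covariance $A_t$ satisfy $dm_t=A_t\,d\widetilde B_t$ for an $\F_t$-Brownian motion $\widetilde B$. Moreover,
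\[
 \mathbb P\big(\exists\,s\le t:\|A_s\|\ge2\big)\le e^{-c/t}\qquad\text{for }t\le c/\log^2n .
\]
For any $Z$ with finite second moment, Duncan's formula \cite{Du} states that $I(Z;\F_t)=\frac12\int_0^t\E|Z-m_s|^2ds$.

\paragraph{(F5) Oracle reductions \cite{LSV,LSW}.}
Let $K\subset\R^n$ be convex, with known balls $B(z_0,r)\subset K\subset B(z_0,R)$ and $r\le1\le R$. On input $z$, a $\delta$-separation oracle either asserts that $\dist(z,K)\le\delta$, or returns a unit vector $e$ with $\inner{e,z'-z}\le\delta$ for all $z'\in K$. Put $\kappa=2nR/(r\delta)$. Such an oracle can be implemented, with failure probability $\delta$, by $O(n\log^C\kappa)$ membership tests. A cutting-plane method computes the projection onto $K$ of a given point of $B(z_0,R)$, to within $\delta$, with $O(n\log^C\kappa)$ calls to a $\kappa^{-C}$-separation oracle.

\end{document}
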